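\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sgn}{sign}
\numberwithin{equation}{section}

\begin{document}

\title{Finitely Many Concentration Parameters Govern Weak Identification with Bounds in Compact Subanalytic Minimum Distance Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Limit theory under weak identification is usually derived one model at a time, after finding a reparameterization that sorts drifting parameter sequences into categories.
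This paper proves that a finite classification exists whenever the parameter space and null hypothesis are compact and subanalytic and the link function is continuous and subanalytic.
Polynomial and real-analytic links and bounds are covered.
Finitely many concentration parameters, each Lipschitz in the reduced form, and a bounded shape parameter determine the local limit of the model.
Given a reduced-form estimator with a nondegenerate normal limit, the local limit can be consistently estimated, along subsequences, up to a shift that has an asymptotically normal estimator.
The consequences include the limit law of the quasi-likelihood ratio statistic, a finite list of convergence rates for each subanalytic estimator, and a finite-dimensional formula for the asymptotic size of subanalytic procedures.
The classification extends to i.i.d.\ likelihood models with positive, $L^2$-analytic root densities.
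It can fail for infinitely differentiable links.
\end{abstract}

\section{Introduction}

With one endogenous regressor, the strength of the instruments in a linear model is measured by a concentration parameter, and the first-stage $F$ statistic estimates it.
Much of the theory of weak identification is an effort to find the same structure in nonlinear models.
Stock and Wright (2000), Andrews and Cheng (2012), Cheng (2015), and Han and McCloskey (2019) each work with coordinates in which identification fails in a prescribed way.
Cox (2020) adds bounds on the parameters.
He derives limits along strong, semi-strong, and weak sequences in minimum distance models that can be written as $\delta(\pi,\beta)=(\pi,\tau(\pi,\beta))$.

Cox's analysis leaves a basic question open.
He points out that the required coordinates may not be found.
That his three categories exhaust all sequences is an assumption, and hypotheses that mix $\pi$ and $\beta$ are set aside.
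He also finds that a bound can matter when the parameter approaches it arbitrarily slowly, so bounds create regimes of their own.
Given a model with bounds, is there always a finite list of quantities that determines the limit along every drifting sequence?
If so, what can the data reveal about them?

This paper answers both questions for compact subanalytic models.
The class includes every polynomial or real-analytic link function on a compact box, subject to finitely many weak inequalities of the same kind.
No rank condition, constraint qualification, or special parameterization is imposed.

\textbf{Contribution (1) Classification.}
Theorem \ref{T1} constructs Lipschitz functions $\kappa_1,\dots,\kappa_J$ of the reduced form and a bounded, finite-dimensional function $\phi$.
The local model and the local null hypothesis converge whenever $\phi(\delta_n)$ converges and each $\sqrt n\kappa_j(\delta_n)$ converges in $[0,\infty]$.
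Their limits depend continuously on these limits and on nothing else.
When each $\sqrt n\kappa_j(\delta_n)$ tends to zero or infinity, the limit sets are cones.
Every limit that occurs in the model also occurs along a power series in $n^{-1/N}$, with one integer $N$ for the whole model.

\textbf{Contribution (2) Estimability.}
Suppose the reduced-form estimator has a nondegenerate normal limit.
The Lipschitz property then gives each concentration parameter an analogue of the first-stage statistic.
Theorem \ref{T2} goes further.
It partitions the reduced-form space into finitely many manifolds so that every sequence has a subsequence attached to one of them.
Along a further subsequence, the limit sets are consistently estimable up to a shift normal to that manifold, and the shift has an asymptotically normal estimator.
Identification-robust critical values are commonly built on a division of this kind, which has had to be verified model by model.

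\textbf{Contribution (3) Limit Theory and Size.}
Under the same normality condition, Theorem \ref{T3} gives the null limit of the quasi-likelihood ratio (QLR) statistic for any closed subanalytic hypothesis.
Theorem \ref{T4} shows that an estimator which is a subanalytic function of the reduced-form estimator has a finite list of convergence rates, valid over all drifting sequences.
Theorem \ref{T5} expresses the asymptotic size of a subanalytic test or confidence set as the maximum of a continuous function over a compact finite-dimensional set.
It also shows that all subpolynomial tuning sequences give the same size.
Theorem \ref{T6} carries the classification over to i.i.d.\ models with positive, $L^2$-analytic root densities.

These are structure theorems, and no new test is proposed.
For polynomial models we give a finite recipe for a set of concentration parameters, but we do not claim that it is cheap to compute.

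\textbf{Related Literature.}
The closest paper is Cox (2020).
His link function need only be twice continuously differentiable, and his objective need not be quadratic, so his results are not special cases of ours.
We strengthen smoothness to subanalyticity and, in return, dispense with assumptions on how identification fails.
Cox (2022) finds suitable coordinates for factor models with one or two factors.
Andrews and Guggenberger (2019) index sequences by the singular values of the Jacobian.
That suffices for their tests, but it does not determine the local shape of a nonlinear model.
Andrews and Mikusheva (2016) bound minimum distance statistics through curvature, and Kaji (2021) studies weak identification along differentiable paths.
Neither gives a finite classification of all sequences.

The uniformity results of Andrews and Guggenberger (2010), Andrews, Cheng, and Guggenberger (2020), and McCloskey (2017) take as given an index whose limit determines the limit distribution.
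This paper proves that a finite-dimensional index of this kind exists.

At a fixed singular point, Drton (2009) obtains likelihood ratio limits for semialgebraic models, and Watanabe (2009) treats analytic likelihoods.
Mitchell, Allman, and Rhodes (2019) study parameters near particular singularities, and Bei and Navjeevan (2026) study parameters near a point where a gradient vanishes.
Tuvaandorj (2026) allows loss of identification at regular points of the null model.
Here the true parameter may approach any singularity of the model or the null, from any direction and at any combination of rates.

The proofs draw on subanalytic geometry.
The main tools are the preparation theorem of Parusi\'nski (1994) and Lion and Rolin (1997), and the cell decomposition of Kurdyka (1992).
That limits of semialgebraic or subanalytic families form finite-dimensional families of the same kind is known from Br\"ocker (1992), Marker and Steinhorn (1994), and Lion and Speissegger (2004).
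The translation invariance in Theorem \ref{T2} is a weak form of an idea behind Lipschitz stratifications (Parusi\'nski, 1994) and the t-stratifications of Halupczok (2014).
We prove the versions we need.
What this paper adds is the reduction to finitely many Lipschitz concentration parameters, their estimability, and the statistical theory that follows.

\textbf{Outline.}
Section 2 defines the models.
Section 3 classifies drifting sequences.
Section 4 gives the limit theory, Section 5 treats asymptotic size, and Section 6 treats likelihood models.
Section 7 concludes.
Proofs are in the appendices.

\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm and $|x|_W^2=x'Wx$.
The distance to the empty set is $\infty$.
For closed $C$, Kuratowski convergence $C_n\to_K C$ means that $\dist(x,C_n)\to\dist(x,C)$ for every $x$.
This convergence does not depend on the norm, and it makes the closed subsets of a Euclidean space a compact metrizable space.
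We identify $[0,\infty]$ with $[0,1]$ through $x\mapsto x/(1+x)$.
Statements about sequences apply equally to subsequences.

\section{Subanalytic Minimum Distance Models}

We use \emph{tame} as shorthand for globally subanalytic.
The tame sets form the smallest class that is closed under finite unions, complements, products, and projections and that contains two kinds of sets: the semialgebraic sets, and the graphs over compact boxes of functions that are real-analytic near the box.
A function is tame if its graph is tame, and a family of sets is tame if its total space is tame.
Tame functions need not be continuous.
Ratios, roots, eigenvalues, and constrained minima of tame functions are tame.

Let $\theta$ be the structural parameter and $\delta(\theta)$ the reduced form.
The bounds are part of the parameter space $\Theta$, and the null hypothesis is $\theta\in\Theta^r$.

\begin{assumption}\label{A1}
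The sets $\Theta^r\subseteq\Theta\subseteq\R^d$ are nonempty, compact, and tame.
The link function $\delta:\Theta\to\R^k$ is continuous and tame.
\end{assumption}

Let $\delta_n$ be the true reduced form at sample size $n$, and let $\hat\delta_n$ be its estimator.

\begin{assumption}\label{A2}
Along the sequence under consideration,
$Z_n:=\sqrt n(\hat\delta_n-\delta_n)\to_d Z\sim N(0,V)$, where $V$ is positive definite.
\end{assumption}

For $\mu\in\R^k$ and $t>0$, define the \emph{local model}
\begin{equation}
A(\mu,t)=\left\{\left(\theta,\frac{\delta(\theta)-\mu}{t}\right):\theta\in\Theta\right\},
\qquad A_n(\mu)=A(\mu,n^{-1/2}).
\end{equation}
Define $A^r(\mu,t)$ and $A^r_n(\mu)$ in the same way from $\Theta^r$.
The second component, which we call $u$, is the displacement of the reduced form in units of sampling error.
The first component records which structural values produce it.

\medskip
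\noindent\textbf{Remark: 2.1.}
Assumption \ref{A1} holds for $\Theta=\{\theta:\ell(\theta)\le0\}$ within a compact box and nonempty $\Theta^r=\{\theta\in\Theta:r(\theta)=0\}$, whenever $\delta$, $\ell$, and $r$ are analytic near the box.
Their Jacobians may have any rank.
The bounds may be tangent to each other, and the identified set may be disconnected or change dimension. \qed

\medskip
\noindent\textbf{Example 1: Factor Model.}
Let $\delta$ collect the distinct entries of $\Lambda\Sigma\Lambda'+\Phi$.
The factor covariance $\Sigma$ is positive semidefinite, the error covariance $\Phi$ is diagonal and nonnegative, and all parameters lie in a compact box.
Assumption \ref{A1} holds for any number of factors and measurements.
Loadings, factor variances, and error variances may vanish together. \qed

\medskip
\noindent\textbf{Example 2: GARCH Model.}
In the GARCH(1,1) example of Cox (2020), let $\pi$ be the first autocorrelation of the squared innovations and $\psi$ the sum of the ARCH and GARCH coefficients.
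With two autocorrelations, $\delta(\pi,\psi)=(\pi,\pi\psi)$.
Nonnegative coefficients and a cap $\bar\psi\in(0,1)$ on persistence give the bounds $0\le\pi\le\psi\le\bar\psi$.
Thus $\delta(\Theta)=\{(x,y):x^2\le y\le\bar\psi x\}$. \qed

\section{Identification Strength}

\subsection{Concentration Parameters}

An \emph{index} consists of a bounded tame map $\phi:\R^k\to\R^m$ and a tame map $\kappa:\R^k\to[0,\infty)^J$.
We always take $\kappa_1\equiv1$, which keeps track of the sample size.
The index is \emph{Lipschitz} if each $\kappa_j$ is $1$-Lipschitz.
Write
\[
\iota(\mu,t)=\big(\phi(\mu),\kappa(\mu)/t\big),\qquad
\iota_n(\mu)=\big(\phi(\mu),\sqrt n\,\kappa(\mu)\big).
\]
Let $\I\subseteq\R^m\times[0,\infty]^J$ be the compact set of all limits of $\iota(\mu_i,t_i)$ with $t_i\to0$.
Every sequence $\mu_n$ has a subsequence along which $\iota_n(\mu_n)$ converges to a point of $\I$.

\begin{theorem}\label{T1}
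Under Assumption \ref{A1}, there is a Lipschitz index, and for each $\eta\in\I$ there are closed tame sets $A^r_\eta\subseteq A_\eta\subseteq\Theta\times\R^k$, possibly empty and of dimension at most $d$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $\iota_n(\mu_n)\to\eta$, then $A_n(\mu_n)\to_K A_\eta$ and $A^r_n(\mu_n)\to_K A^r_\eta$.
Both limits are continuous in $\eta$.
\item If the last $J$ coordinates of $\eta$ lie in $\{0,\infty\}$, then both limits are invariant under $(\theta,u)\mapsto(\theta,cu)$ for every $c>0$.
\item Let $\Theta'$ be $\Theta$ or $\Theta^r$.
The subsequential limits of $\iota_n(\delta(\theta_n))$, over all sequences in $\Theta'$, form a compact tame set of dimension at most $\dim\Theta'$.
There is an integer $N$ such that each of them is the limit along a sequence in $\Theta'$ given, for large $n$, by a convergent series
\begin{equation}\label{series}
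\theta_n=\sum_{i=0}^\infty c_i\,n^{-i/N}.
\end{equation}
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks: 3.1.}
We call the $\sqrt n\kappa_j(\delta_n)$ \emph{concentration parameters}.
They are on the square-root scale relative to Staiger and Stock (1997).
Sorting sequences by whether each has a zero, finite positive, or infinite limit gives finitely many categories.
These replace the strong, semi-strong, and weak categories, and they are exhaustive by compactness.
By part (b), a limit that is not a cone requires a concentration parameter with a finite positive limit.
By part (c), the family of limits has dimension no larger than the model itself.

\textbf{3.2.}
The Lipschitz property gives
\begin{equation}
\big|\sqrt n\kappa_j(\hat\delta_n)-\sqrt n\kappa_j(\delta_n)\big|\le|Z_n|.
\end{equation}
Under Assumption \ref{A2}, the plug-in statistic is therefore bounded in probability exactly when the concentration parameter is bounded, and it diverges exactly when the concentration parameter diverges.
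Every model in the class has identification-category-selection statistics.

\textbf{3.3.}
For semialgebraic models there is an explicit index satisfying (a)--(c), although it need not be Lipschitz.
Put
\begin{equation}\label{D}
D(\vartheta,\mu,s)=\min_{\theta\in\Theta}\left(|\vartheta-\theta|^2+|\mu-\delta(\theta)|^2/s^2\right)^{1/2},\qquad s>0,
\end{equation}
and define $D^r$ from $\Theta^r$.
Quantifier elimination describes $\{D<v\}$ and $\{D^r<v\}$ by the signs of finitely many nonzero polynomials $P(\vartheta,v,\mu,s)$.
Expand each as
$P(\vartheta,v,\mu+tz,ts)=\sum_m t^mP_m^\mu(\vartheta,v,z,s)$,
where $P^\mu_m$ is homogeneous of degree $m$ in $(z,s)$.
Let $\phi$ list the normalized coefficient vectors $P_m^\mu/\|P_m^\mu\|$.
Let $\kappa$ list $1$ and the Newton-polygon ratios
\[
\big(\|P^\mu_m\|/\|P^\mu_{m'}\|\big)^{1/(m'-m)},\qquad m<m',
\]
where division by zero gives zero.
If the index converges, each expansion divided by $\sum_m t^m\|P_m^\mu\|$ converges to a nonzero polynomial.
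Its sign then converges almost everywhere, and hence so do $D$ and $D^r$ evaluated at $(\vartheta,\mu+tz,ts)$.
This is all that the proof of Theorem \ref{T1} uses.
For the determinant of a square matrix, the ratios with $m'=m+1$ are comparable to the singular values, the familiar measures of instrument strength.

\textbf{3.4.}
Three examples show the limits of any such theorem.

(i) \emph{Dimension does not bound $J$.}
Let $\delta$ be the identity on the set of $(x,y)\in[0,1]^2$ with $y\prod_{j=2}^{q+1}(y-x^j)=0$.
Along $\mu_n=(n^{-1/(2j)},0)$ with $2\le j\le q+1$, the $u$-component of the limit is $\R\times\{0,1\}$, which is not a cone.
By (b), some $\kappa_i(x,0)$ has exact order $x^j$ as $x\downarrow0$.
Hence $J\ge q$.

(ii) \emph{Arbitrary semialgebraic shapes occur.}
Let $C$ be any closed semialgebraic set containing zero.
Let $\delta$ be the identity on the closure of $\{(s,s^2x):0<s\le1,\ x\in C,\ |s^2x|\le1\}$.
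Along $\mu_n=(n^{-1/4},0)$, the $u$-component of the limit is $\R\times C$.

(iii) \emph{Smoothness is not enough.}
The link $\delta(\theta)=e^{-1/\theta}(\cos(1/\theta),\sin(1/\theta))$, with $\delta(0)=0$, is infinitely differentiable on $[0,1]$.
At $\mu_n=0$ every index converges.
Yet on bounded sets $\sqrt n\,\delta(\Theta)$ is eventually a fixed logarithmic spiral rotated by $(\log n)/2$, which has no limit. \qed

\medskip
\noindent\textbf{Example 1, Continued.}
Take one factor with variance $\beta$, three measurements with covariances $\sigma_{ij}$, and a first loading of one.
Then $\sigma_{23}=\sigma_{12}\sigma_{13}/\beta$.
Near a point with $\sigma_{13}=0$, $\sigma_{12}\ne0$, and $\beta>0$, Cox (2020) measures identification strength by $\sqrt n|\sigma_{13}|$.
Along semi-strong sequences, the slack in each of his two bounds is multiplied by this quantity, which may diverge arbitrarily slowly.
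Now
\[
\sigma_{11}\sigma_{23}-\sigma_{12}\sigma_{13}=\frac{\sigma_{12}\sigma_{13}}{\beta}(\sigma_{11}-\beta),\qquad
\sigma_{22}\sigma_{13}-\sigma_{12}\sigma_{23}=\frac{\sigma_{13}}{\beta}(\sigma_{22}\beta-\sigma_{12}^2).
\]
Up to sign and factors with nonzero limits, each rescaled slack is thus $\sqrt n$ times a polynomial in the reduced form.
The slow boundary effect is measured by two more concentration parameters, each estimable with $O_p(1)$ error. \qed

\subsection{The Local Parameter}

The limit $\eta$ of $\iota_n(\delta_n)$ generally cannot be estimated consistently.
The next result isolates the part of the problem that can.

\begin{theorem}\label{T2}
Under Assumption \ref{A1}, fix the index from Theorem \ref{T1}.
There are closed tame sets
$\emptyset=X_{-1}\subseteq X_0\subseteq\dots\subseteq X_k=\R^k$
such that each $X_j\setminus X_{j-1}$ is a finite disjoint union of $j$-dimensional tame $C^1$ manifolds, called strata, and the following hold.
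\begin{enumerate}[label=(\alph*)]
\item Every sequence $\delta_n$ has a subsequence that is \emph{attached} to some stratum $Y$.
With $j=\dim Y$, this means
\[
\sqrt n\dist(\delta_n,Y)=O(1),\qquad \sqrt n\dist(\delta_n,X_{j-1})\to\infty.
\]
Let $p_n$ be a point of $\cl Y$ nearest to $\delta_n$.
Along a further subsequence, $p_n\in Y$, the tangent spaces of $Y$ at $p_n$ converge to some $L$, and
\[
\iota_n(p_n)\to\eta,\qquad \sqrt n(\delta_n-p_n)\to h\in L^\perp.
\]
\item Along any sequence with the properties in (a), $A_n(\delta_n)\to_K A_\eta-(0,h)$.
Moreover, $A_\eta+(0,v)=A_\eta$ for every $v\in L$.
The same statements hold for the null sets.
\item Suppose also that Assumption \ref{A2} holds.
Let $\hat p_n$ be a measurable choice of a point of $\cl Y$ nearest to $\hat\delta_n$.
Then $\iota_n(\hat p_n)$, $A_n(\hat p_n)$, and $A^r_n(\hat p_n)$ converge in probability to $\eta$, $A_\eta$, and $A^r_\eta$.
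Jointly with $Z_n$,
\[
\sqrt n(\hat\delta_n-\hat p_n)\to_d h+\Pi_{L^\perp}Z,
\]
where $\Pi_{L^\perp}$ is the orthogonal projection onto $L^\perp$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks: 3.5.}
Theorem \ref{T2} takes the place of the reparameterization.
The reduced form is split into a position along $Y$ and a displacement from $Y$.
The $j$ directions along $Y$ are unrestricted in the limit.
The displacement $h$ plays the role of the local parameters for which McCloskey (2017) and Cox (2020) form first-stage confidence sets.
It combines identification strength and slackness of the bounds in one Gaussian location parameter.

\textbf{3.6.}
The estimators in (c) depend on the stratum.
The theorem gives a finite list of candidates, but it does not assert that the right one can be selected consistently. \qed

\section{Limit Theory}

\subsection{The Estimator and the QLR Statistic}

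Let $\hat\theta_n$ be a measurable minimizer over $\Theta$ of $Q_n(\theta)=|\hat\delta_n-\delta(\theta)|^2_{\hat W_n}$, and let
\[
QLR_n=n\Big(\min_{\Theta^r}Q_n-\min_\Theta Q_n\Big).
\]
Write $S_\eta$ and $S^r_\eta$ for the projections of $A_\eta$ and $A^r_\eta$ onto the $u$-component.

\begin{theorem}\label{T3}
Suppose Assumptions \ref{A1} and \ref{A2} hold, $\delta_n=\delta(\theta_n)$, $\iota_n(\delta_n)\to\eta$, and $\hat W_n\to_p W$ with $W$ positive definite.
\begin{enumerate}[label=(\alph*)]
\item Almost surely, $|Z-u|_W$ has a unique minimizer $u_*(Z)$ over $S_\eta$, and
$\sqrt n(\delta(\hat\theta_n)-\delta_n)\to_d u_*(Z)$.
Every weak limit point $(\vartheta,Z)$ of $(\hat\theta_n,Z_n)$ satisfies $(\vartheta,u_*(Z))\in A_\eta$ almost surely.
\item If $\theta_n\in\Theta^r$, then
\[
QLR_n\to_d\min_{u\in S^r_\eta}|Z-u|_W^2-\min_{u\in S_\eta}|Z-u|_W^2.
\]
The limit has no atom except possibly at zero.
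\end{enumerate}
\end{theorem}

\noindent\textbf{Remark: 4.1.}
The limit sets need not be convex, and the hypothesis may mix parameters of any identification strengths.
Within our class, this settles the QLR limit for the hypotheses that Cox (2020) leaves aside.
Continuity of the limit distribution at a critical value, which he assumes, is automatic when the critical value is positive. \qed

\subsection{Convergence Rates}

We now consider a scalar estimator $F(\hat\delta_n)$ with $F$ tame.
Any tame function of $\hat\theta_n$ has this form if $\hat W_n$ is a tame function of $\hat\delta_n$ and ties are broken lexicographically.

\begin{theorem}\label{T4}
Let Assumption \ref{A1} hold and let $F:\R^k\to\R$ be tame.
One can choose the index in Theorem \ref{T1}, an integer $K$, and finitely many pairs $(\omega,r)$, with $\omega:\R^k\to(0,\infty)$ tame and $r$ rational, so that the following holds.

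For each $\eta\in\I$ there are at most $K$ disjoint connected open tame sets $R_i$, covering almost all of $\R^k$, and points $z_i\in R_i$.
Suppose Assumption \ref{A2} holds and $\iota_n(\delta_n)\to\eta$, and put $b_{in}=F(\delta_n+n^{-1/2}z_i)$.
Then $P(Z_n\in R_i)\to P(Z\in R_i)$.
Conditionally on $Z_n\in R_i$, either
\begin{enumerate}[label=(\alph*)]
\item $F(\hat\delta_n)=b_{in}$ with probability tending to one, or
\item for one of the pairs $(\omega,r)$,
\[
\frac{n^r\big(F(\hat\delta_n)-b_{in}\big)}{\omega(\delta_n)}\to_d\ \xi_i(Z)\mid Z\in R_i,
\]
where $\xi_i$ is tame and $C^1$ with nowhere vanishing gradient.
In particular, this limit has a density.
\end{enumerate}
Which case occurs, the pair, and $\xi_i$ depend only on $\eta$ and $i$.
\end{theorem}

\noindent\textbf{Remark: 4.2.}
The factor $\omega(\delta_n)$ generalizes the factor that slows convergence along semi-strong sequences.
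Theorem \ref{T4} does not require $\delta_n\in\delta(\Theta)$, so it covers misspecification.
Its proof uses only $F$ and Assumption \ref{A2}.
If the weight matrix depends on further sample moments, the theorem can be applied to the enlarged vector, provided that vector has a nondegenerate normal limit. \qed

\medskip
\noindent\textbf{Example 2, Continued.}
Several rates can occur along a single sequence.
Take identity weights, suppose $\sqrt n\delta_n\to h$, and put $X=h+Z$.
The set $\sqrt n\,\delta(\Theta)$ converges to the cone $\{0\le y\le\bar\psi x\}$.
If $0<X_2<\bar\psi X_1$, then $\hat\psi_n$ has limit $X_2/X_1$ without rescaling.
If $X_1>0>X_2$, then $\hat\psi_n=\hat\pi_n$, and $\sqrt n\hat\psi_n$ has limit $X_1$.
If $X$ projects onto the upper edge, then $\hat\psi_n=\bar\psi$.
If $X$ projects onto the vertex, then $\hat\pi_n=0$ and the tie-breaking rule fixes $\hat\psi_n$. \qed

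\section{Asymptotic Size}

Let $\mathcal P$ be a class of data distributions.
Each $P\in\mathcal P$ has a finite-dimensional feature $\lambda(P)$, and $\Omega=\lambda(\mathcal P)$.
Typically $\lambda$ consists of the structural parameter, the reduced form, and the asymptotic covariance.
The remaining features of $P$ may be infinite dimensional.

\begin{assumption}\label{A3}
The set $\Omega$ is nonempty, bounded, and tame.
The maps $\mu(\lambda)$ and $V(\lambda)$ are tame, and the eigenvalues of $V(\lambda)$ lie in a fixed compact subset of $(0,\infty)$.
Along every sequence $P_n\in\mathcal P$ with $V(\lambda(P_n))\to V$,
\[
\sqrt n\big(\hat\delta_n-\mu(\lambda(P_n))\big)\to_d N(0,V).
\]
\end{assumption}

A procedure is \emph{tame} if its error event, such as false rejection or noncoverage, has the form
\[
E_n=\big\{(\lambda(P),\hat\delta_n,n^{-1/2},\tau_n)\in\mathcal E\big\}
\]
for a tame set $\mathcal E$.
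Here $\tau_n>0$ is a tuning sequence.
We call it \emph{subpolynomial} if $\tau_n\to0$ and $n^\epsilon\tau_n\to\infty$ for every $\epsilon>0$.
Examples are $1/\log n$ and $1/\log\log n$.

\begin{theorem}\label{T5}
Under Assumption \ref{A3}, consider a tame procedure.
There are a compact tame set $G$ with $\dim G\le\dim\Omega$, and tame families of sets $R_\gamma\subseteq\R^k$ and positive definite matrices $V_\gamma$, such that
$a(\gamma)=\Pr(N(0,V_\gamma)\in R_\gamma)$ is continuous on $G$ and the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every subpolynomial tuning sequence,
\[
\lim_{n\to\infty}\ \sup_{P\in\mathcal P}P(E_n)=\max_{\gamma\in G}a(\gamma).
\]
In particular, the limit exists and is the same for all such sequences.
\item If the procedure does not use $\tau_n$, this value is the limit of $P_n(E_n)$ along a sequence for which $\lambda(P_n)$ has the form \eqref{series}, for some integer $N$.
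\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks: 5.1.}
Wald, score, Anderson--Rubin, and QLR tests are tame when their covariance estimators and critical values are tame functions of $(\hat\delta_n,n^{-1/2},\tau_n)$.
So are the confidence sets that invert them and pretest combinations of them.
No continuity of a limit distribution at the critical value is assumed.
Exact quantiles of a data-dependent distribution are usually not tame, and procedures that use them need a separate argument.

\textbf{5.2.}
Part (b) justifies the practice of searching for size distortions along power-law drifts.
For a tame procedure without tuning, a search over all series of the form \eqref{series} finds the worst case. \qed

\section{Likelihood Models}

A likelihood model need not come with a finite-dimensional reduced form.
The next result shows that analytic models have one that suffices for classifying limit experiments.
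Let the observations be i.i.d.\ with density $p_\theta$ with respect to a $\sigma$-finite measure $\nu$.
Put $\Delta(\theta)=2\sqrt{p_\theta}$.

\begin{theorem}\label{T6}
Suppose $\Theta$ is compact and tame, each $p_\theta$ is positive, and $\Delta$ extends to a real-analytic map from a neighborhood of $\Theta$ into $L^2(\nu)$.
Then there are an integer $k$, an analytic map $\delta:\Theta\to\R^k$, and a continuous family of linear maps $T(\vartheta,\theta):\R^k\to L^2(\nu)$ such that
\begin{equation}\label{factor}
\Delta(\vartheta)-\Delta(\theta)=T(\vartheta,\theta)\big(\delta(\vartheta)-\delta(\theta)\big)\quad\text{on }\Theta\times\Theta.
\end{equation}
Take the index that Theorem \ref{T1} assigns to $\delta$.
Suppose $\theta_n\to\theta_*$ and $\iota_n(\delta(\theta_n))\to\eta$.
For $\vartheta_n\in\Theta$, put $u_n=\sqrt n(\delta(\vartheta_n)-\delta(\theta_n))$.
\begin{enumerate}[label=(\alph*)]
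\item The possible limits $(\vartheta,u)$ of $(\vartheta_n,u_n)$ are exactly the points of $A_\eta$.
Under $\theta_n$, and jointly for finitely many such sequences,
\[
\log\frac{dP^n_{\vartheta_n}}{dP^n_{\theta_n}}\to_d\mathbb G(g)-\tfrac12\|g\|^2,\qquad g=T(\vartheta,\theta_*)u,
\]
where $\mathbb G$ is centered Gaussian with covariance $\langle g,g'\rangle_{L^2(\nu)}$.
\item If $|u_n|\to\infty$, the total variation distance between $P^n_{\vartheta_n}$ and $P^n_{\theta_n}$ tends to one.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark: 6.1.}
The limit experiment therefore depends only on the finite-dimensional vector $(\theta_*,\eta)$.
One example is Gaussian nonlinear regression with a fixed, compactly supported design, a jointly analytic regression function, and error variance bounded away from zero.
Any number of its nonlinear components may vanish or merge. \qed

\section{Conclusion}

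In compact subanalytic minimum distance models, a finite classification of identification strength always exists.
Finitely many estimable concentration parameters and a bounded shape parameter determine the local limit, and weak identification and proximity to a bound enter in the same way.
Within each stratum, the limit sets can be consistently estimated up to a Gaussian location parameter.
Finding the smallest index for a given model, such as a factor model with many factors, remains open.

\appendix

\section{Tools}

We use the following standard facts; see van den Dries (1998) and van den Dries and Miller (1996).

\begin{enumerate}[label=(F\arabic*)]
\item A set defined from tame sets by a first-order formula is tame.
A tame family of nonempty sets has a tame selection.
\item A tame set has a finite partition into tame $C^1$ manifolds on which finitely many given tame functions are $C^1$.
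The frontier $\cl X\setminus X$ of a nonempty tame set has smaller dimension than $X$.
For tame subsets of $\R^k$, being Lebesgue null, being nowhere dense, and having dimension below $k$ are equivalent.
The number of connected components is bounded in a tame family.
\item A tame function of $t>0$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$.
If it is positive, it exceeds some power of $t$ near zero.
\end{enumerate}

We also use two deeper results.

\medskip
\noindent\textbf{Regular cells} (Kurdyka, 1992; Kurdyka and Parusi\'nski, 2006).
Every tame set is a finite disjoint union of tame cells with the following properties.
In suitable orthonormal coordinates, each cell is the graph of a $C^1$ map with bounded derivative over an open subset of some $\R^j$.
For some constant $M$, any two points $x,y$ of a cell are joined within it by a piecewise $C^1$ arc of length at most $M|x-y|$.

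\medskip
\noindent\textbf{Preparation} (Parusi\'nski, 1994; Lion and Rolin, 1997; in the form of Cluckers and Miller, 2011, Theorem 2.4).
Let $f(x,y)$ be tame, with $y$ scalar.
Its domain has a finite partition into tame \emph{graphs} $\{x\in C,\ y=e(x)\}$ and \emph{bands} $\{x\in C,\ e_-(x)<y<e_+(x)\}$, where $e_\pm$ may be identically infinite.
On each band,
\begin{equation}\label{prep}
f(x,y)=a_0(x)|y-c(x)|^{r_0}\;U\big(a_1(x)|y-c(x)|^{r_1},\dots,a_l(x)|y-c(x)|^{r_l}\big).
\end{equation}
Here $c$ and the $a_i$ are tame, $y\ne c(x)$ on the band, and the $r_i$ are rational.
The argument of $U$ is bounded, and $U$ is analytic and positive near the closure of the range of its argument.

\medskip
We call $C$ the \emph{base}, $c$ the \emph{center}, and the finite functions $e,e_\pm$ the \emph{walls}.
Partially defined functions are extended by zero.
To \emph{record} a function $f$ in a bounded map is to append $\sgn f$ and $f/(1+|f|)$ as coordinates.
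If these coordinates converge, then $f$ converges in $[-\infty,\infty]$ and its sign is eventually constant.

A limit ``as $g(x)\to\gamma$'' is taken over all $x$ with $g(x)$ in shrinking neighborhoods of $\gamma$, and ``eventually'' has the corresponding meaning.
Such a limit depends only on $\gamma$.
Given a finite set $\B$ of positive functions, a quantity \emph{has an order in $\B$} if two conditions hold:
it converges in $[-\infty,\infty]$; and either it is eventually zero or its ratio to some member of $\B$ has a finite nonzero limit.
A \emph{rate} is a function $\omega(\mu)t^r$ with $\omega$ positive and tame and $r$ rational.
When an absolute value is used as a positive function, its zeros are replaced by one.

\section{Proof of Theorem \ref{T1}}

Lemma \ref{L1} shows that finitely many functions of the parameters determine the limit of a tame family.
Lemma \ref{L2} separates the sample size from the reduced form.
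Lemma \ref{L3} makes the concentration parameters Lipschitz.

\begin{lemma}\label{L1}
Let $F(x,z)$ be tame on $\R^p\times\R^q$.
There are a bounded tame map $g(x)$ and a finite set $\B$ of positive tame functions of $x$ with the following property.
For every $\gamma\in\cl g(\R^p)$ and almost every $z$, $F(x,z')$ has an order in $\B$ as $(g(x),z')\to(\gamma,z)$.
\end{lemma}

\begin{proof}
The conclusion survives enlarging $g$ or $\B$, so it extends to finitely many functions at once.
We use induction on $q$.
For $q=0$, record $F$ and take $\B=\{|F|\}$.

For $q\ge1$, write $z=(w,y)$ with $y$ scalar, and prepare $F$ in $y$.
Apply the induction hypothesis to the following functions of $(x,w)$:
the indicators of the bases, the walls, the centers, and all $a_i$ and $a_i|c|^{r_i}$ in \eqref{prep}.
Fix $\gamma$ and a point $w$ at which all of these have an order.
Fix $y$ different from the finitely many limits of walls and centers, and let $(g(x),w',y')\to(\gamma,w,y)$.

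The base indicators are eventually constant, and so is the strict ordering of $y'$ relative to each wall.
Hence $(x,w',y')$ eventually lies in one fixed band.
If its center has a finite limit, then $|y'-c|$ has a finite positive limit.
Otherwise $|y'-c|/|c|\to1$.
In either case, each $a_i|y'-c|^{r_i}$ is one of the listed functions times a factor with a finite positive limit.
The argument of $U$ is bounded, so it converges to a point where $U$ is continuous and positive.
Thus $F$ equals $a_0$ or $a_0|c|^{r_0}$ times a factor with a finite positive limit, and it has an order in $\B$.

The exceptional set of $z$ is tame by (F1), hence measurable.
It is null by Fubini's theorem.
\end{proof}

\begin{lemma}\label{L2}
Given finitely many tame functions $B(\mu,t)$, there are an index $\iota^0$ and a finite set of rates with the following property.
For each limit $\eta$ of $\iota^0$ with $t\to0$, there is a function $\tilde t(\mu,t)$ such that, as $\iota^0(\mu,t)\to\eta$, we have $\tilde t/t\to1$ and every $B(\mu,\tilde t)$ has an order in the set of rates.
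\end{lemma}

\begin{proof}
Prepare each $B$ in $t$.
Let $\kappa^0$ list $1$, the absolute values of all walls and centers, and all $|a_i|^{-1/r_i}$ with $r_i\ne0$.
In $\phi^0$, record the base indicators, walls, centers, all $a_i$ and $a_i|c|^{r_i}$, and all functions $B(\mu,\kappa^0_j(\mu))$.

Suppose first that $\kappa_j^0(\mu)/t\to1$ for some $j$.
Take $\tilde t=\kappa^0_j(\mu)$.
Each $B(\mu,\tilde t)$ is then a recorded function of $\mu$.
It converges, and unless it is eventually zero, its absolute value serves as a rate with $r=0$.

Otherwise take $\tilde t=t$.
Each wall or center, divided by $t$, has a limit different from $1$.
For each $B$, the point $(\mu,t)$ therefore eventually lies in one fixed band.
There are two cases.

If $c/t\to c_*\in\R$, then $|t-c|/t\to|1-c_*|>0$.
Each $a_it^{r_i}$ converges.
Indeed, it is recorded if $r_i=0$.
If $r_i\ne0$, it is either eventually zero or equal to $\sgn(a_i)(\kappa^0_j/t)^{-r_i}$ for some $j$.
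So $B$ is $a_0t^{r_0}$ times a factor with a finite positive limit, and we use the rate $|a_0|t^{r_0}$.

If $|c|/t\to\infty$, then $|t-c|/|c|\to1$.
The same conclusion follows from the recorded functions $a_i|c|^{r_i}$, with the rate $|a_0||c|^{r_0}$.
\end{proof}

\begin{lemma}\label{L3}
Let $\iota^0=(\phi^0,\kappa^0/t)$ be an index and let $X\subseteq\R^k$ be nonempty and tame.
There are a Lipschitz index $\iota$ and finitely many tame maps $P:X\to\R^k$ with the following property.
For each limit $\eta$ of $\iota(\mu,t)$ with $\mu\in X$ and $t\to0$, one of the maps satisfies
\[
(P\mu-\mu)/t\to0\quad\text{and}\quad\iota^0(P\mu,t)\text{ converges}
\]
as $\iota(\mu,t)\to\eta$ with $\mu\in X$.
\end{lemma}

\begin{proof}
We use induction on $\dim X$.
If $X$ is finite, record the indicators of its points and take $P$ to be the identity.

Let $\dim X\ge1$.
Partition $X$ into manifolds on which every $\kappa^0_j$ is $C^1$.
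Split these according to whether each tangential gradient has norm at most one, and then into regular cells.
A cell $C$ of dimension $\dim X$ is open in the manifold it came from.
On such a cell each $\kappa_j^0$ is therefore either \emph{flat}, with $|\nabla_C\kappa^0_j|\le1$ throughout, or \emph{steep}, with $|\nabla_C\kappa^0_j|>1$ throughout.
Let $X'$ be a nonempty closed tame set of dimension below $\dim X$ that contains the other cells and all frontiers of cells.
Put $e(\mu)=\dist(\mu,X')$.

A flat function is $M$-Lipschitz on $C$, by the arc property.
It has the nonnegative tame Lipschitz extension
$\mu\mapsto\inf_{\mu'\in C}\{\kappa^0_j(\mu')+M|\mu-\mu'|\}$.

A steep function satisfies
\begin{equation}\label{steep}
\kappa^0_j\ge e\quad\text{on }C.
\end{equation}
To see this, suppose $\kappa^0_j(\mu)<\rho<e(\mu)$.
The set $\{\mu'\in C:|\mu'-\mu|\le\rho\}$ is compact, because the ball misses the frontier of $C$.
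Minimize $\kappa^0_j(\mu')+|\mu'-\mu|$ over this set.
The minimum is below $\rho$, so a minimizer satisfies $|\mu'-\mu|<\rho$ and is a local minimizer on $C$.
This forces $|\nabla_C\kappa^0_j(\mu')|\le1$, a contradiction.

Let $\iota'=(\phi',\kappa'/t)$ be the index that the induction hypothesis gives for $X'$.
Let $P_0$ be a tame nearest-point map onto $X'$.
Let $\kappa$ list $\kappa'$, $e$, and the extensions of the flat functions, the latter scaled to be $1$-Lipschitz.
In $\phi$, record $\phi^0$, $\phi'\circ P_0$, the indicators of the cells, and the ratios $\kappa^0_j/e$.

If $e/t\to0$, then $(P_0\mu-\mu)/t\to0$.
Since $\kappa'$ is Lipschitz and $\phi'\circ P_0$ is recorded, $\iota'(P_0\mu,t)$ converges.
Follow $P_0$ by the map that the induction hypothesis assigns to this limit.

If $e/t$ has a limit in $(0,\infty]$, then $\mu$ eventually lies in one fixed cell $C$ of top dimension.
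Take $P$ to be the identity.
The ratios $\kappa^0_j/t$ converge for the flat functions.
For a steep function, write $\kappa^0_j/t=(\kappa^0_j/e)(e/t)$.
By \eqref{steep}, the two factors have limits in $[1,\infty]$ and $(0,\infty]$, so their product converges.
\end{proof}

\begin{proposition}\label{P1}
Given finitely many tame functions $f(w,\mu,s)$ on $\R^q\times\R^k\times(0,\infty)$, there are a Lipschitz index and a finite set of rates with the following property.
For each $\eta\in\I$ and almost every $(w,z,s)$, every $f(w',\mu+tz',ts')$ has an order in the set of rates as $\iota(\mu,t)\to\eta$ and $(w',z',s')\to(w,z,s)$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{L1} to the functions $F(\mu,t;w,z,s)=f(w,\mu+tz,ts)$, with $x=(\mu,t)$.
This gives $g$ and $\B$.
Apply Lemma \ref{L2} to the coordinates of $g$ and the members of $\B$.
Then apply Lemma \ref{L3} with $X=\R^k$.

Fix $\eta\in\I$, and put $\tilde\mu=P\mu$ and $\tilde t=\tilde t(P\mu,t)$.
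As $\iota(\mu,t)\to\eta$, we have $(\tilde\mu-\mu)/t\to0$ and $\tilde t/t\to1$, and $g(\tilde\mu,\tilde t)$ has a limit $\gamma$.
Each member of $\B$, evaluated at $(\tilde\mu,\tilde t)$, is asymptotic to a nonzero multiple of one of finitely many rates $\omega(P\mu)t^r$.
Finally,
\[
f(w',\mu+tz',ts')=F\Big(\tilde\mu,\tilde t;\ w',\ \frac{\mu-\tilde\mu+tz'}{\tilde t},\ \frac{ts'}{\tilde t}\Big),
\]
and the last three arguments tend to $(w,z,s)$.
Lemma \ref{L1} at $\gamma$ gives the result.
\end{proof}

\begin{lemma}\label{L4}
(a) A tame family of sets $C_t$, $0<t\le1$, each of dimension at most $q$, has a Kuratowski limit $C_0$ as $t\downarrow0$.
The limit is tame and has dimension at most $q$.

(b) Suppose $C_t=g(\Omega,t)$ with $g$ and $\Omega$ tame.
Each $\gamma\in C_0$ is the limit of $g(\lambda(t),t)$ along a tame curve $\lambda(t)\in\Omega$.
If $\Omega$ is bounded, the curve is a convergent power series in $t^{1/p}$ for small $t$, where the integer $p$ does not depend on $\gamma$.
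\end{lemma}

\begin{proof}
(a) By (F3), $\dist(x,C_t)$ converges for every $x$.
So the limit exists, and it is tame by (F1).
The set $C_0\times\{0\}$ lies in the frontier of $\{(x,t):t>0,\ x\in C_t\}$, a set of dimension at most $q+1$.
Apply (F2).

(b) By (F1), choose a tame $\lambda(\gamma,t)\in\Omega$ with
$|g(\lambda(\gamma,t),t)-\gamma|<\dist(\gamma,C_t)+t$.
This proves the first claim.
Prepare each coordinate of $\lambda$ in $t$, and let $p$ be a common denominator of all the exponents.
For fixed $\gamma$, all small $t$ lie in one band.
If $c(\gamma)\ne0$, then \eqref{prep} is analytic at $t=0$.
If $c(\gamma)=0$, boundedness of $\lambda$ and of the argument of $U$ forces $a_i(\gamma)=0$ whenever $r_i<0$.
Then \eqref{prep} is analytic in $t^{1/p}$ at zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Apply Proposition \ref{P1} to $D$ and $D^r$ from \eqref{D}.
We give the argument for $A$; the argument for $A^r$ is identical.

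The number $D(\vartheta,\mu+tz,ts)$ is the distance from $(\vartheta,z)$ to $A(\mu,t)$ in the norm $(|\theta|^2+|u|^2/s^2)^{1/2}$.
Fix $\eta$.
By Fubini's theorem, there is an $s$ for which this distance converges for almost every $(\vartheta,z)$.
Any two Kuratowski cluster points of $A(\mu,t)$, as $\iota(\mu,t)\to\eta$, thus have distance functions that agree on a dense set.
They coincide.
By compactness, $A(\mu,t)$ has a limit $A_\eta$.

Given a closed neighborhood $\mathcal N$ of $A_\eta$, we have $A(\mu,t)\in\mathcal N$ whenever $\iota(\mu,t)$ lies in some open neighborhood of $\eta$.
Hence $A_{\eta'}\in\mathcal N$ for all $\eta'\in\I$ in that neighborhood.
This proves (a).

Lemma \ref{L4}(b) gives a tame curve with $\iota(\mu(t),t)\to\eta$.
Lemma \ref{L4}(a), applied to $A(\mu(t),t)$, shows that $A_\eta$ is tame and has dimension at most $d$.

In case (b), $\iota(\mu,t)\to\eta$ implies $\iota(\mu,t/c)\to\eta$.
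The set $A(\mu,t/c)$ is the image of $A(\mu,t)$ under $(\theta,u)\mapsto(\theta,cu)$, and both converge to $A_\eta$.

Part (c) is Lemma \ref{L4} with $\Omega=\Theta'$, $g(\theta,t)=\iota(\delta(\theta),t)$, and $N=2p$.
\end{proof}

\section{Proof of Theorem \ref{T2}}

The following gradient bound is a known consequence of preparation.

\begin{lemma}\label{L5}
For a tame $f:\R^j\to\R$, there are a constant $M$ and a closed nowhere dense tame set $\Sigma$ such that, off $\Sigma$, $f$ is $C^1$ and $|\nabla f|\le M|f|/\dist(\cdot,\Sigma)$.
\end{lemma}

\begin{proof}
Prepare $f$ in each coordinate in turn.
Let $\Sigma$ be the closure of the union of all graph pieces, the graphs of all centers, and the set of points near which $f$ is not $C^1$.
On a band, the operator $(y-c)\partial_y$ multiplies $a_i|y-c|^{r_i}$ by $r_i$.
The argument of $U$ and $\nabla U/U$ are bounded.
Hence $|\partial_yf|\le M|f|/|y-c|$, and $|y-c|$ is at least the distance to $\Sigma$.
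\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{Step 1: The strata.}
Start from $X_k=\R^k$.
Given a closed tame $X_j$ of dimension at most $j$, with $j\ge1$, split it into regular cells.
Write each $j$-dimensional cell as $\Upsilon(O)$, where $\Upsilon$ is its graph parameterization and $\|D\Upsilon\|\le M$.
Apply Lemma \ref{L5} to every component $f$ of $\phi\circ\Upsilon$, $\kappa\circ\Upsilon$, and $D\Upsilon$.
Let $\Sigma$ be the union of the resulting sets.

Let $X_{j-1}$ be the closure of the union of the lower-dimensional cells, the frontiers of the cells, and the sets $\Upsilon(O\cap\Sigma)$.
It has dimension below $j$.
The $j$-dimensional strata are the sets $Y=\Upsilon(O)\setminus X_{j-1}$.
Each equals $\Upsilon(O')$ for an open $O'\subseteq O\setminus\Sigma$, and $\cl Y\setminus Y\subseteq X_{j-1}$.
The points of $X_0$ are the zero-dimensional strata.

For $v\in O'$, follow the segment from $v$ to a nearest point outside $O'$.
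Its image under $\Upsilon$ converges to a frontier point of $Y$.
Therefore
\begin{equation}\label{far}
\dist(\Upsilon(v),X_{j-1})\le M\dist(v,\R^j\setminus O')\le M\dist(v,\Sigma).
\end{equation}

\emph{Step 2: Part (a).}
Put $t_n=n^{-1/2}$.
Pass to a subsequence on which each $\dist(\delta_n,X_j)/t_n$ converges in $[0,\infty]$.
Let $j$ be the smallest value for which the limit is finite.
Nearest points of $X_j$ eventually lie outside $X_{j-1}$, so along a subsequence they lie in one stratum $Y$.
The subsequence is attached to $Y$, and eventually $p_n\in Y$.
The remaining limits exist along a further subsequence, by compactness.
Since $\delta_n-p_n$ is normal to $Y$ at $p_n$, we get $h\in L^\perp$.

\emph{Step 3: Slow variation along $Y$.}
We claim that, for each $R<\infty$,
\begin{equation}\label{slow}
\iota_n(p')\to\eta\text{ uniformly over }p'\in\cl Y\text{ with }|p'-p_n|\le Rt_n,
\end{equation}
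and that
\begin{equation}\label{flat}
(\cl Y-p_n)/t_n\to_K L.
\end{equation}
Both are immediate if $j=0$.
Otherwise write $p_n=\Upsilon(v_n)$.
By \eqref{far}, the ball $|v-v_n|\le Rt_n$ eventually lies in $O'$.
On this ball, each component $f$ from Step 1 satisfies $|\nabla f|\le\epsilon_n|f|/t_n$ with $\epsilon_n\to0$.
Gronwall's inequality gives
\[
|f(v)-f(v_n)|\le(e^{R\epsilon_n}-1)|f(v_n)|.
\]
Every $p'$ in \eqref{slow} is eventually $\Upsilon(v)$ for some $v$ in the ball.
Applied to $\phi$ and $\kappa$, the bound proves \eqref{slow}.
Applied to $D\Upsilon$, it shows that $\Upsilon$ differs from its linearization at $v_n$ by $o(t_n)$ on the ball, which proves \eqref{flat}.

\emph{Step 4: Part (b).}
We have $A_n(\delta_n)=A_n(p_n)-(0,\sqrt n(\delta_n-p_n))$, which gives the first claim.
For $v\in L$, use \eqref{flat} to choose $p_n'\in\cl Y$ with $(p_n'-p_n)/t_n\to v$.
By translation, $A_n(p'_n)\to_K A_\eta-(0,v)$.
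By \eqref{slow} and Theorem \ref{T1}, $A_n(p'_n)\to_K A_\eta$.
The two limits agree.
The null sets are treated in the same way.

\emph{Step 5: Part (c).}
We have $|\hat p_n-p_n|\le2|\hat\delta_n-p_n|=O_p(t_n)$.
So \eqref{slow} gives $\iota_n(\hat p_n)\to_p\eta$, and Theorem \ref{T1} gives convergence of the sets.
Next, $(\hat p_n-p_n)/t_n$ is a point of $(\cl Y-p_n)/t_n$ nearest to $Z_n+\sqrt n(\delta_n-p_n)$.
By \eqref{flat} and the extended continuous mapping theorem, it converges jointly with $Z_n$ to $\Pi_L(Z+h)=\Pi_LZ$.
Subtracting completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{T3}--\ref{T6}}

\begin{proof}[Proof of Theorem \ref{T3}]
For a nonempty closed set $S$, the function $q_S(z)=\min_{u\in S}|z-u|_W^2$ is locally Lipschitz.
It is therefore differentiable almost everywhere.
If $u$ is a minimizer at a point $z$ of differentiability, then $|\cdot-u|^2_W$ touches $q_S$ from above at $z$.
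Hence $\nabla q_S(z)=2W(z-u)$, and the minimizer is unique.

Since $\Theta$ is compact, Theorem \ref{T1} implies $\sqrt n(\delta(\Theta)-\delta_n)\to_K S_\eta$.
All these sets contain zero.
Take any subsequence along which $(\hat\theta_n,Z_n,\hat W_n)$ converges in law, and pass to an almost sure representation.
The minimizers $\hat u_n=\sqrt n(\delta(\hat\theta_n)-\delta_n)$ are bounded, by comparison with $u=0$.
Every point of $S_\eta$ is a limit of feasible points, so every cluster point of $\hat u_n$ minimizes $|Z-u|_W$ over $S_\eta$.
Thus $\hat u_n\to u_*(Z)$, and the limit of $(\hat\theta_n,\hat u_n)$ lies in $A_\eta$.
This proves (a).
The same argument for $\Theta^r$ gives the convergence in (b).

A locally Lipschitz function has zero gradient almost everywhere on each of its level sets.
At almost every $z$ with $q_{S^r_\eta}(z)-q_{S_\eta}(z)=c$, the two minimizers therefore coincide, which forces $c=0$.
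So every other level set is null.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $\Sigma$ be a closed nowhere dense tame set off which $F$ is $C^1$.
Apply Proposition \ref{P1} to $D$, $D^r$, the indicator of $\Sigma$, $|\nabla F|$, and the components of $\nabla F/|\nabla F|$.

Fix $\eta$, and let $\iota(\mu,t)\to\eta$ and $z'\to z$.
For almost every $z$, the indicator of $\mu+tz'\in\Sigma$ is eventually constant.
The constant is zero, because $\Sigma$ has empty interior.
Among such $z$, let $U_0$ be the set where $\nabla F(\mu+tz')$ is eventually zero.
For each rate $\rho$, let $U_\rho$ be the set where $\nabla F(\mu+tz')/\rho(\mu,t)$ converges to a nonzero vector.
These finitely many sets cover almost all of $\R^k$.
By (F1), they form tame families in $\eta$.
Make them disjoint, take their interiors, and let the $R_i$ be the connected components of these interiors.
By (F2), the $R_i$ cover almost all of $\R^k$, their boundaries are null, and their number is bounded uniformly in $\eta$.
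In particular, $P(Z_n\in R_i)\to P(Z\in R_i)>0$.

Choose $z_i\in R_i$.
Because the limits allow $z'\to z$, they hold uniformly on compact subsets of $R_i$.
If $R_i\subseteq U_0$, integration along paths in $R_i$ shows that $F(\mu+tz)=F(\mu+tz_i)$ eventually on each compact subset.
This gives (a).

If $R_i\subseteq U_\rho$, the functions
\[
z\mapsto\frac{F(\mu+tz)-F(\mu+tz_i)}{t\rho(\mu,t)}
\]
vanish at $z_i$.
Their gradients converge locally uniformly to a continuous field with no zeros.
They therefore converge locally uniformly to a $C^1$ function $\xi_i$ with nowhere vanishing gradient, which is tame by (F1).
With $t=n^{-1/2}$, the denominator is one of finitely many functions $\omega(\mu)n^{-r}$.
The extended continuous mapping theorem gives (b).
Under a $C^1$ function without critical points, the preimage of a null set is null, so the limit has a density.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
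Apply Lemma \ref{L1}, with $x=(\lambda,t,\tau)$, to
\[
F(x,z)=1\{(\lambda,\mu(\lambda)+tz,t,\tau)\in\mathcal E\}.
\]
Append $V(\lambda)$ to $g$.
Let $V_\gamma$ be the corresponding component of $\gamma$, and let $R_\gamma$ be the set of $z$ at which the limit of $F$ is one.
Both families are tame.
Write $\lambda_n=\lambda(P_n)$ and $t_n=n^{-1/2}$.
By Assumption \ref{A3} and the extended continuous mapping theorem, along any subsequence,
\begin{equation}\label{sizeconv}
g(\lambda_n,t_n,\tau_n)\to\gamma\quad\Longrightarrow\quad P_n(E_n)\to a(\gamma).
\end{equation}

Put $G(t,\tau)=\cl g(\Omega,t,\tau)$.
Two applications of Lemma \ref{L4}(a) give limits $G(0,\tau)$ as $t\downarrow0$ and then $G$ as $\tau\downarrow0$.
They are tame and have dimension at most $\dim\Omega$.
All these sets are nonempty and lie in one compact set, so the limits also hold in the Hausdorff distance $d_H$.
By (F1), there is a positive tame $t_0(\tau)$ such that $d_H(G(t,\tau),G(0,\tau))<\tau$ whenever $t<t_0(\tau)$.
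By (F3), $t_0(\tau)\ge\tau^M$ for some $M>0$ and all small $\tau$.
A subpolynomial sequence eventually has $t_n<\tau_n^M$.
Hence $G(t_n,\tau_n)\to G$.

It follows that every cluster point of $g(\lambda_n,t_n,\tau_n)$ lies in $G$, and that every $\gamma\in G$ is the limit along some full sequence.
To prove continuity of $a$, let $\gamma_i\to\gamma$ in $G$.
Choose increasing $n_i$ and distributions $P_i$ such that $g(\lambda(P_i),t_{n_i},\tau_{n_i})$ is within $1/i$ of $\gamma_i$ and $P_i(E_{n_i})$ is within $1/i$ of $a(\gamma_i)$.
Then \eqref{sizeconv} gives $a(\gamma_i)\to a(\gamma)$.

Applying \eqref{sizeconv} to subsequences of nearly worst-case distributions bounds the limit superior by $\max_Ga$.
A full sequence that approaches a maximizer gives the matching lower bound.
This proves (a).
If the procedure does not use $\tau$, omit it from $x$ and apply Lemma \ref{L4}(b) to a maximizer.
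This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T6}]
\emph{Step 1: The reduced form.}
The use of Noetherianity to extract finitely many identifying functionals follows Watanabe (2009) and Belkin and Sinha (2015).
Let $H=L^2(\nu)$ and $x=(\vartheta,\theta)$.
For $v\in H$, put $f_v(x)=\langle\Delta(\vartheta)-\Delta(\theta),v\rangle$.
Fix $x_0\in\Theta\times\Theta$.
The ring of analytic germs at $x_0$ is Noetherian, so finitely many $f_{v_1},\dots,f_{v_l}$ generate the ideal generated by all the $f_v$.

Let $H_i$ be the Hilbert space of power series $\sum_\alpha c_\alpha(x-x_0)^\alpha$ with $\sum_\alpha c_\alpha^2i^{-2|\alpha|}<\infty$.
Every analytic germ belongs to $H_i$ for all large $i$.
The subspace
\[
\mathcal M_i=\Big\{(v,b)\in H\times H_i^l:\ f_v=\sum_jb_jf_{v_j}\text{ as germs}\Big\}
\]
is closed, since equality of each Taylor coefficient is a continuous linear condition.
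The projections of the $\mathcal M_i$ onto $H$ cover $H$.
By Baire's theorem and the open mapping theorem, one of these projections is surjective.
Because $\mathcal M_i$ is a Hilbert space, that projection has a bounded linear right inverse $v\mapsto(v,b^v)$.

For $x$ near $x_0$, evaluation at $x$ is a bounded functional on $H_i$ that is norm-continuous in $x$.
Hence $b_j^v(x)=\langle T_j(x),v\rangle$ for continuous $H$-valued maps $T_j$.
By analytic continuation, the germ identities hold on one fixed small cube around $x_0$.
On this cube,
\[
\Delta(\vartheta)-\Delta(\theta)=\sum_jT_j(x)f_{v_j}(x).
\]
Cover $\Theta\times\Theta$ by finitely many such cubes.
Let $e_1,\dots,e_k$ be an orthonormal basis for the span of all the vectors $v_j$ used, and set $\delta_j(\theta)=\langle\Delta(\theta),e_j\rangle$.
A continuous partition of unity gives \eqref{factor}.
The map $\delta$ is analytic near the compact tame set $\Theta$, so it is tame.
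Also,
\begin{equation}\label{bessel}
|\delta(\vartheta)-\delta(\theta)|\le\|\Delta(\vartheta)-\Delta(\theta)\|.
\end{equation}

\emph{Step 2: Likelihood ratios.}
The description of the possible limits in (a) is Theorem \ref{T1}(a).
The rest is Le Cam's expansion for a triangular array; compare van der Vaart (1998, Theorem 7.2).
By \eqref{factor},
\[
g_n:=\sqrt n\big(\Delta(\vartheta_n)-\Delta(\theta_n)\big)\to g\quad\text{in }H.
\]
Put $s_n=\sqrt{p_{\theta_n}}$, and let $W_{ni}$ be $n^{-1/2}g_n/s_n$ evaluated at observation $i$.
Both densities integrate to one, so $nEW_{ni}=-\|g_n\|^2/4$.
For two such sequences, $nE[W_{ni}W'_{ni}]=\langle g_n,g'_n\rangle$.
For $\epsilon>0$,
\[
nE\big[W_{ni}^21\{|W_{ni}|>\epsilon\}\big]=\int g_n^2\,1\{|g_n|>\epsilon\sqrt n\,s_n\}\,d\nu\to0.
\]
Indeed, $g_n^2\to g^2$ in $L^1(\nu)$.
Moreover, the indicator tends to zero almost everywhere along any subsequence on which $g_n$ and $s_n$ converge almost everywhere, because $p_{\theta_*}>0$.

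This Lindeberg condition gives $\sum_iW_{ni}\to_d\mathbb G(g)-\|g\|^2/4$, jointly over finitely many sequences.
It also gives $\sum_iW_{ni}^2\to_p\|g\|^2$ and $\max_i|W_{ni}|\to_p0$.
The log likelihood ratio equals
\[
2\sum_i\log(1+W_{ni}/2)=\sum_iW_{ni}-\tfrac14\sum_iW_{ni}^2+o_p(1),
\]
which proves (a).

For (b), the Hellinger affinity of the two product measures is $(1-\|\Delta(\vartheta_n)-\Delta(\theta_n)\|^2/8)^n$.
By \eqref{bessel}, it is at most $\exp(-|u_n|^2/8)$, which tends to zero.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Andrews, D. W. K. and X. Cheng (2012). Estimation and inference with weak, semi-strong, and strong identification. \emph{Econometrica} 80.
\item Andrews, D. W. K., X. Cheng, and P. Guggenberger (2020). Generic results for establishing the asymptotic size of confidence sets and tests. \emph{Journal of Econometrics} 218.
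\item Andrews, D. W. K. and P. Guggenberger (2010). Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. \emph{Econometric Theory} 26.
\item Andrews, D. W. K. and P. Guggenberger (2019). Identification- and singularity-robust inference for moment condition models. \emph{Quantitative Economics} 10.
\item Andrews, I. and A. Mikusheva (2016). A geometric approach to nonlinear econometric models. \emph{Econometrica} 84.
\item Bei, X. and M. Navjeevan (2026). Inference under first-order degeneracy. arXiv:2602.07377.
\item Belkin, M. and K. Sinha (2015). Polynomial learning of distribution families. \emph{SIAM Journal on Computing} 44.
\item Br\"ocker, L. (1992). Families of semialgebraic sets and limits. In \emph{Real Algebraic Geometry}, Lecture Notes in Mathematics 1524.
\item Cheng, X. (2015). Robust inference in nonlinear models with mixed identification strength. \emph{Journal of Econometrics} 189.
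\item Cluckers, R. and D. J. Miller (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Mathematical Journal} 156. arXiv:0911.4373.
\item Cox, G. F. (2020). Weak identification with bounds in a class of minimum distance models. arXiv:2012.11222, as revised.
\item Cox, G. F. (2022). Weak identification in low-dimensional factor models with one or two factors. arXiv:2211.00329.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item van den Dries, L. and C. Miller (1996). Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal} 84.
\item Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Annals of Statistics} 37.
\item Halupczok, I. (2014). Non-Archimedean Whitney stratifications. \emph{Proceedings of the London Mathematical Society} 109.
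\item Han, S. and A. McCloskey (2019). Estimation and inference with a (nearly) singular Jacobian. \emph{Quantitative Economics} 10.
\item Kaji, T. (2021). Theory of weak identification in semiparametric models. \emph{Econometrica} 89.
\item Kurdyka, K. (1992). On a subanalytic stratification satisfying a Whitney property with exponent 1. In \emph{Real Algebraic Geometry}, Lecture Notes in Mathematics 1524.
\item Kurdyka, K. and A. Parusi\'nski (2006). Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. \emph{Advanced Studies in Pure Mathematics} 43.
\item Lion, J.-M. and J.-P. Rolin (1997). Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \emph{Annales de l'Institut Fourier} 47.
\item Lion, J.-M. and P. Speissegger (2004). A geometric proof of the definability of Hausdorff limits. \emph{Selecta Mathematica} 10.
\item Marker, D. and C. Steinhorn (1994). Definable types in o-minimal theories. \emph{Journal of Symbolic Logic} 59.
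\item McCloskey, A. (2017). Bonferroni-based size-correction for nonstandard testing problems. \emph{Journal of Econometrics} 200.
\item Mitchell, J. D., E. S. Allman, and J. A. Rhodes (2019). Hypothesis testing near singularities and boundaries. \emph{Electronic Journal of Statistics} 13.
\item Parusi\'nski, A. (1994). Lipschitz stratification of subanalytic sets. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure} 27.
\item Staiger, D. and J. H. Stock (1997). Instrumental variables regression with weak instruments. \emph{Econometrica} 65.
\item Stock, J. H. and J. H. Wright (2000). GMM with weak identification. \emph{Econometrica} 68.
\item Tuvaandorj, P. (2026). Bootstrap likelihood ratio tests: Quotient geometry and conditional inference. arXiv:2611.37598.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
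\end{list}}

\end{document}
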